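# EVERY LIPSCHITZ FUNCTION OF THE AREA OF A SMALL HOLE OCCURS IN QUASISTATIC CONTACT WITH TRESCA FRICTION

Claude

*Autonomous unpublished manuscript*

We determine how the weighted normal contact stress of a plane elastic body in quasistatic contact with Tresca friction can depend on the area of a small circular hole. The body is homogeneous and isotropic, its contact boundary is a straight segment between two clamped ones, and the contact stays closed. If the body force vanishes near the hole, the dependence is Lipschitz. We prove that nothing more is true. For every such body, every centre of the hole and every nondegenerate weight, each Lipschitz function is reproduced exactly, for small areas and up to an additive constant, by a load that is smooth in space and Lipschitz in time. The topological derivative, when it exists, is therefore not determined by the current state, and it need not be the limit of its time-discrete counterparts. For any compact subset of the body we also construct an infinitely smooth load for which the topological derivative exists at no point of that subset.

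**Keywords:** quasistatic contact, Tresca friction, topological derivative, sweeping process, counterexample.

## 1. Introduction

Let an elastic body occupy a plane domain $\Omega$, and let $J$ be a functional of its displacement. A basic step of topology optimization is to cut a circular hole of small area $\varepsilon$ at a point $x_0$ and to ask how $J$ responds. For linear problems with smooth data the answer is

$$J(\varepsilon)=J(0)+\varepsilon\,TJ(x_0)+o(\varepsilon). \tag{1}$$

The coefficient $TJ(x_0)$ is the topological derivative (Eschenauer *et al.*, 1994; Sokołowski and Żochowski, 1999; Garreau *et al.*, 2001). Such expansions are also available for linear evolution equations (Amstutz *et al.*, 2008) and for static contact problems (Sokołowski and Żochowski, 2005; 2008). A recent application to static contact with friction is given by Tan *et al.* (2025).

Myśliński (2012) considers quasistatic contact with Tresca friction and a weighted integral of the normal contact stress. That paper assumes an expansion of the form (1), differentiates the time-discrete problems and lets the time step tend to zero. The resulting formula expresses the derivative at time $t$ through the state at that time and an adjoint state solved backward from the final time. It is then used in a necessary optimality condition.

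When the contact is closed, the friction problem is a sweeping process in the sense of Moreau (1977). The closest earlier result known to us is due to Brokate and Christof (2025). They prove that a sweeping process driven by translations of a finite-dimensional polyhedron is directionally differentiable if and only if the polyhedron is non-obtuse. Their counterexamples have Lipschitz inputs, and they leave smoother inputs open (Remark 1.2 there). For discontinuous ordinary differential equations, Stewart and Anitescu (2010) show that differentiating a simulation can give errors that do not vanish with the time step.

The present paper finds the exact substitute for (1). We assume a homogeneous isotropic body, a straight contact segment with clamped neighbours, closed contact, and a body force vanishing near the hole.

- The functional is Lipschitz in $\varepsilon$ (Theorem 1). This follows from a standard stability estimate.
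- Conversely, for every Lipschitz function $F$ with $F(0)=0$, there is a load for which $J(\varepsilon)=J(0)+F(\varepsilon)$ for all small $\varepsilon$, with no remainder (Theorem 2). The load is smooth in space and Lipschitz in time.
- For every compact $X\subset\Omega$, there is one $C^\infty$ load for which (1) fails at every $x_0\in X$ (Theorem 3).

The last two results hold on a whole time interval. They require the normal trace of the weight to lie outside a finite-dimensional space, and this condition is necessary.

The constructions use two short parts of the contact boundary that slip in opposite directions, so that each unloads the other. This is a continuum version of the obtuse corner of Brokate and Christof. The new observation is that such a corner can record a prescribed function. The second part starts to slip at a moment determined by the area of the hole, and it freezes the slip of the first part at a value which we are free to choose.

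Section 2 states the problem. Section 3 reduces it to the contact boundary, proves the three theorems and draws the consequences for optimality conditions.

We write $I=(0,\mathcal T)$ for the time interval, a dot for the time derivative, $\mathcal S_2$ for the symmetric $2\times2$ matrices, and $v^\pm=\max(\pm v,0)$. The subdifferential of the absolute value is $\operatorname{Sign}$, and $\|\cdot\|_1$ is the $L^1$ norm. The operator $|D|$ on the line is

$$|D|v(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(s)-v(r)}{(s-r)^2}\,\mathrm dr .$$

## 2. Problem formulation

Let $\Omega\subset\{x_2>0\}$ be a bounded Lipschitz domain. Its boundary consists of a clamped part $\Gamma_0$, a loaded part $\Gamma_1$ and a contact part $\Gamma_2$. The following assumptions hold throughout.

**(A1)** $\Gamma_2=(-1,1)\times\{0\}$. For some $d_0>0$ the rectangle $(-1-d_0,1+d_0)\times(0,d_0)$ lies in $\Omega$, and the part of its base outside $\bar\Gamma_2$ belongs to $\Gamma_0$.

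**(A2)** With constants $G>0$ and $\kappa>1$,

$$\sigma(u)=G(\nabla u+\nabla u^{\top})+G\,\frac{3-\kappa}{\kappa-1}\,(\operatorname{div}u)\,\mathrm{Id}.$$

We identify $\Gamma_2$ with $(-1,1)$. On it, put $u_T=u_1$, $u_N=-u_2$, $\sigma_N=\sigma_{22}$ and $\lambda=\sigma_{12}$. With $\mathcal Lu=-\operatorname{div}\sigma(u)$ and friction bound one, the problem is

$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_0,\qquad \sigma(u)n=p\ \text{ on }\Gamma_1,\qquad u(0)=0,$$

$$u_N\le0,\quad \sigma_N\le0,\quad u_N\sigma_N=0,\quad \lambda\in\operatorname{Sign}\dot u_T\quad\text{on }\Gamma_2. \tag{2}$$

A *load* is a pair $f\in H^1(I;L^2(\Omega)^2)$, $p\in H^1(I;L^2(\Gamma_1)^2)$ vanishing at $t=0$.

**2.1. Variational formulation.** Let $V=\{v\in H^1(\Omega)^2:v=0\text{ on }\Gamma_0\}$ and $a(u,v)=\int_\Omega\sigma(u):\nabla v$. For an interval $O$, let $Z(O)$ consist of the functions in $H^{1/2}(\mathbb R)$ that vanish outside $O$. Its norm $\|\cdot\|$ dominates the $L^2$ norm. The traces on $\Gamma_2$ of components of elements of $V$ form the space $Z=Z(\Gamma_2)$.

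A solution is a function $u\in H^1(I;V)$ with $u(0)=0$ such that, for almost all $t$,

$$a(u,v)=\int_\Omega f\cdot v+\int_{\Gamma_1}p\cdot v+\langle\sigma_N,v_N\rangle-\int_{\Gamma_2}\lambda v_T\qquad\forall v\in V.$$

Here $\sigma_N\in Z^*$ and $\lambda\in L^\infty(\Gamma_2)$ satisfy (2), with complementarity read as $\langle\sigma_N,u_N\rangle=0$.

For a partition $(t_k)$ of $\bar I$, the implicit scheme sets $u^0=0$ and defines $u^k$ as the unique minimizer of

$$\tfrac12a(v,v)-\int_\Omega f(t_k)\cdot v-\int_{\Gamma_1}p(t_k)\cdot v+\int_{\Gamma_2}|v_T-u_T^{k-1}| \tag{3}$$

over all $v\in V$ with $v_N\le0$.

**Definition 1.** A solution is *closed* if $u_N=0$ at all times. A load *closes the contact* if $u_N^k=0$ for every partition and every $k$.

We show in Section 3.1 that there is at most one closed solution. If the load closes the contact, this solution exists and is the limit of the unilateral scheme (3). We do not claim uniqueness among solutions that separate from the foundation.

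**2.2. Topology optimization problem.** Fix a weight $\phi\in C^1(\bar\Omega)^2$ vanishing on $\Gamma_0$. For $x_0\in\Omega$ and $\varepsilon=\pi\rho^2$, let $\Omega_\varepsilon=\Omega\setminus\overline{B(x_0,\rho)}$, with $\Omega_0=\Omega$. The hole is free of traction, and the load is restricted to $\Omega_\varepsilon$. If $u_\varepsilon$ is the closed solution in $\Omega_\varepsilon$, the functional of Myśliński (2012) is

$$J(\varepsilon,t)=\langle\sigma_N(u_\varepsilon(t)),\phi_N\rangle .$$

It is to be minimized by the choice of the hole.

**Definition 2.** The *topological derivative* is

$$TJ(x_0,t)=\lim_{\varepsilon\to0^+}\frac{J(\varepsilon,t)-J(0,t)}{\varepsilon}, \tag{4}$$

provided that the limit exists.

## 3. Topological sensitivity analysis

**3.1. Reduction to the contact boundary.** Following Sokołowski and Żochowski (2005; 2008), we treat the hole as a regular perturbation of a boundary operator. Let $B(x_0,2R)\Subset\Omega$, and let $\mathcal X$ be the space of $H^1$ solutions of $\mathcal Lw=0$ in $B(x_0,R)$. For $w\in\mathcal X$, let $v=W_\varepsilon w$ solve $\mathcal Lv=0$ in $\Omega_\varepsilon$, with

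$$v=0\text{ on }\Gamma_0\cup\Gamma_2,\qquad \sigma(v)n=0\text{ on }\Gamma_1,\qquad \sigma(v+w)n=0\text{ on }\partial B(x_0,\rho).$$

Put $W_0=0$ and $H_\varepsilon w=(\sigma_{12},\sigma_{22})(W_\varepsilon w)|_{\bar\Gamma_2}$. For $e\in\mathcal S_2$, let $h_\varepsilon[e]$ be the first component of $H_\varepsilon w$ for $w(x)=ex$.

**Lemma 1.** *On some interval $[0,\varepsilon_1]$, the operator $H_\varepsilon:\mathcal X\to C^k(\bar\Gamma_2)^2$ is a $C^\infty$ function of $\varepsilon$ for every $k$. The function*

$$h[e,x_0]=\partial_\varepsilon h_\varepsilon[e]\big|_{\varepsilon=0}\in C(\bar\Gamma_2)$$

*is linear in $e$ and continuous in $x_0$. If $e\ne0$, it does not vanish identically on any interval.*

*Proof.* Let $\xi$ be the complex coordinate centred at $x_0$. By the representation of Muskhelishvili (1953),

$$2G(w_1+iw_2)=\mathrm{const}+\kappa\Phi-\xi\overline{\Phi'}-\overline\Psi,\qquad \Phi(0)=\Psi(0)=0,$$

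with holomorphic $\Phi,\Psi$ depending continuously on $w$. A curve is free of traction when $\Phi+\xi\overline{\Phi'}+\overline\Psi$ is constant on it. Write $\Phi^*(\xi)=\overline{\Phi(\bar\xi)}$, and let $T_\varepsilon w$ be the displacement with potentials

$$\Phi_\rho=-\xi\big(\Phi^{*\prime}(\rho^2/\xi)-\Phi^{*\prime}(0)\big)-\Psi^*(\rho^2/\xi),$$

$$\Psi_\rho=-\Phi^*(\rho^2/\xi)-\rho^2\xi^{-1}\big(\Phi'(0)+\Phi_\rho'\big).$$

Substituting $\rho^2/\xi=\bar\xi$ shows that $w+T_\varepsilon w$ is free of traction on $|\xi|=\rho$. On the ring $R\le|\xi|\le2R$, the operator $T_\varepsilon$ is a convergent power series in $\rho^2$, and $T_0=0$.

Take $\eta_0\in C_c^\infty(B(x_0,2R))$ equal to one near $\overline{B(x_0,R)}$. Let $Q_\varepsilon w$ be the displacement of $\Omega$, clamped on $\Gamma_0\cup\Gamma_2$ and free on $\Gamma_1$, under the force equal to $-\mathcal L(\eta_0T_\varepsilon w)$ on the ring and to zero elsewhere. By restriction, $Q_\varepsilon$ acts on $\mathcal X$, and $Q_0=0$. Direct verification gives

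$$W_\varepsilon w=(Q_\varepsilon+\eta_0T_\varepsilon)(\mathrm{Id}-Q_\varepsilon)^{-1}w .$$

Near $\bar\Gamma_2$ this field solves a homogeneous Dirichlet problem on a straight boundary. Elliptic regularity proves the first assertion.

For $w=ex$ we have $\Phi=c\xi$ and $\Psi=b\xi$, with $c$ real. The derivative at $\varepsilon=0$ is $v=Q_0'w+\eta_0v^s$, where

$$2\pi G(v_1^s+iv_2^s)=-\kappa\bar b/\xi-b\xi/\bar\xi^2+2c/\bar\xi .$$

This gives linearity in $e$ and continuity in $x_0$. Moreover, $\mathcal Lv=0$ in $\Omega\setminus\{x_0\}$, the difference $v-v^s$ is smooth near $x_0$, and $v^s\ne0$ if $e\ne0$.

Suppose that $\sigma_{12}(v)=0$ on an interval of $\Gamma_2$, and put $\omega=\partial_1v_2-\partial_2v_1$. The Lamé system gives $\Delta\omega=0$ and $(\kappa+1)\Delta v_1=-2\partial_2\omega$. Hence $(\kappa+1)v_1+x_2\omega$ is harmonic. On the interval we have $v=0$ and $\partial_2v_1=\omega=0$, so this harmonic function has zero Cauchy data. It therefore vanishes in $\Omega\setminus\{x_0\}$.

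Since $x_2>0$ at $x_0$, its singular part of degree $-2$ gives $\partial_1v_2^s-\partial_2v_1^s=0$. The part of degree $-1$ then gives $v_1^s=0$. Thus $\partial_1v_2^s=0$, and decay at infinity gives $v^s=0$. Hence $e=0$. ■

For $z\in Z$, let $E_\varepsilon z$ be the displacement of the unloaded body $\Omega_\varepsilon$ with trace $(z,0)$ on $\Gamma_2$. Put $S_\varepsilon z=-\sigma_{12}(E_\varepsilon z)$. The pairing $\langle S_\varepsilon z,\tilde z\rangle$ is the elastic energy product of $E_\varepsilon z$ and $E_\varepsilon\tilde z$. Thus $S_\varepsilon:Z\to Z^*$ is symmetric and coercive.

**Lemma 2.** *With $\alpha=G(\kappa+1)/\kappa$ and $\beta=G(\kappa-1)/\kappa$,*

$$S_\varepsilon z=\alpha|D|z+A_\varepsilon z,\qquad \sigma_{22}(E_\varepsilon z)=-\beta z'+\tilde A_\varepsilon z. \tag{5}$$

*The operators $A_\varepsilon,\tilde A_\varepsilon$ have kernels in $C^\infty([-1,1]^2)$ that depend smoothly on $\varepsilon\in[0,\varepsilon_1]$.*

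*Proof.* Let $\hat z$ be the Poisson extension of $z$ to the upper half-plane. The field

$$w=(\hat z+\kappa^{-1}x_2\partial_2\hat z,\ -\kappa^{-1}x_2\partial_1\hat z)$$

solves $\mathcal Lw=0$. On $x_2=0$ it satisfies $w=(z,0)$, $\sigma_{12}=-\alpha|D|z$ and $\sigma_{22}=-\beta z'$.

Let $\eta\in C_c^\infty((-1-d_0,1+d_0)\times(-d_0,d_0))$ equal one near $\bar\Gamma_2$. Then $E_0z-\eta w$ has homogeneous boundary data and body force $-\mathcal L(\eta w)$. This force vanishes near $\bar\Gamma_2$ and is the integral of a smooth kernel against $z$. Elliptic regularity gives (5) for $\varepsilon=0$. The general case follows from $E_\varepsilon z=E_0z+W_\varepsilon E_0z$ and Lemma 1. ■

Suppose that $f(t)=0$ on $B(x_0,R)$ for all $t$. Let $U(t)$ be the response of $\Omega$ to the load when $\Gamma_2$ is clamped. A closed solution has the form

$$u_\varepsilon=U+W_\varepsilon U+E_\varepsilon z,$$

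where the slip $z$ solves

$$\lambda=g-S_\varepsilon z\in\operatorname{Sign}\dot z,\qquad z(0)=0,\qquad g=g_\varepsilon=\sigma_{12}(U+W_\varepsilon U). \tag{6}$$

Conversely, a solution of (6) gives a closed solution whenever $\sigma_N\le0$. The discrete version of (6) is

$$g(t_k)-S_\varepsilon z^k\in\operatorname{Sign}(z^k-z^{k-1}),\qquad z^0=0. \tag{7}$$

The corresponding displacements minimize (3) exactly when their normal stresses are nonpositive.

Equip $Z$ with the scalar product $\langle S_\varepsilon\cdot,\cdot\rangle$. Then (6) is the sweeping process by the translated convex set $S_\varepsilon^{-1}(g(t)-\{|\lambda|\le1\})$, and (7) is its catching-up scheme. By Moreau (1977), for $g\in H^1(I;Z^*)$ with $g(0)=0$ there is a unique solution, it satisfies $\|\dot z\|\le C\|\dot g\|_{Z^*}$, and the scheme converges to it uniformly. This proves the assertions following Definition 1.

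For two data $g,\tilde g$, monotonicity of $\operatorname{Sign}$ gives $\frac{\mathrm d}{\mathrm dt}\|\lambda-\tilde\lambda\|_*\le\|\dot g-\dot{\tilde g}\|_*$ in the dual energy norm. Consequently,

$$\max_t\|z(t)-\tilde z(t)\|\le C\int_I\|\dot g-\dot{\tilde g}\|_{Z^*}\,\mathrm dt. \tag{8}$$

The constants are uniform for small $\varepsilon$. Finally, (5) gives

$$J(\varepsilon,t)=\langle\sigma_{22}(U+W_\varepsilon U),\phi_N\rangle+\int_{\Gamma_2}\psi_\varepsilon z,\qquad \psi_\varepsilon=\beta\phi_N'+\tilde A_\varepsilon^*\phi_N\in C(\bar\Gamma_2). \tag{9}$$

**3.2. Lipschitz estimate.**

**Theorem 1.** *Assume (A1) and (A2). Let $f$ vanish in a fixed neighbourhood of $x_0$, and let closed solutions exist in $\Omega_\varepsilon$ for all small $\varepsilon\ge0$. Then*

$$|J(\varepsilon,t)-J(\varepsilon',t)|\le C|\varepsilon-\varepsilon'|$$

*for all small $\varepsilon,\varepsilon'\ge0$ and all $t$. If $\psi_0\equiv0$, then $TJ(x_0,t)$ exists.*

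*Proof.* The slip $z_{\varepsilon'}$ solves (6) with the operator $S_\varepsilon$ and the datum $g_{\varepsilon'}+(S_\varepsilon-S_{\varepsilon'})z_{\varepsilon'}$. By Lemmas 1 and 2, this datum differs from $g_\varepsilon$ by $O(|\varepsilon-\varepsilon'|)$ in $H^1(I;Z^*)$. The estimate follows from (8) and (9).

The first term in (9) is smooth in $\varepsilon$. If $\psi_0\equiv0$, the second equals $\varepsilon\int(\partial_\varepsilon\psi_\varepsilon)|_{\varepsilon=0}\,z_0+O(\varepsilon^2)$. ■

From now on the weight is assumed to be nondegenerate:

**(A3)** $\psi_0\not\equiv0$.

If (A3) fails, then $\|\phi_N'\|_\infty\le C\|\phi_N\|_1$. By the Arzelà–Ascoli theorem, the excluded traces form a finite-dimensional space. In particular, (A3) is compatible with the sign and norm restrictions on $\phi$ imposed by Myśliński (2012). Replacing $\phi$ by $-\phi$ only changes the sign of $J$, so we may assume that $\psi_0$ is positive somewhere.

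**3.3. Comparison principles and closure of the contact.** Let $c_1$ be one plus the larger of the norms of $A_0,\tilde A_0:L^1\to C^1$. Fix an open interval $\Sigma\Subset\Gamma_2$ such that

$$|\Sigma|\le1,\qquad \alpha/(\pi|\Sigma|^2)\ge c_1+1,\qquad \psi_0>0\text{ on }\bar\Sigma .$$

We always take $\varepsilon$ so small, depending on $x_0$, that $A_\varepsilon,\tilde A_\varepsilon$ have norms at most $c_1$, that $\psi_\varepsilon\ge c_0$ on $\Sigma$, and that $\langle S_\varepsilon z,z\rangle\ge c_2\|z\|^2$. The positive constants $c_0,c_1,c_2$ do not depend on the hole. We abbreviate $S_\varepsilon$ to $S$.

Off the diagonal of $\Sigma\times\Sigma$, the kernel of $S$ is at most $-1$. Hence, for $v\in Z(\Sigma)$,

$$v\ge0\quad\Longrightarrow\quad Sv\le-\|v\|_1\ \text{ on }\Sigma\setminus\operatorname{supp}v, \tag{10}$$

$$\langle Sv,v^+\rangle\le0\quad\Longrightarrow\quad v\le0. \tag{11}$$

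The second implication uses $\langle Sv^-,v^+\rangle\le0$ and coercivity. At points of $\Gamma_2$ at distance at least $d$ from $\operatorname{supp}v$ we also have

$$|Sv|\le\big(\alpha/(\pi d^2)+c_1\big)\|v\|_1. \tag{12}$$

For an interval $O\subset\Sigma$ and $g\in L^\infty(O)$, let $Y(g)$ minimize $\frac12\langle Sy,y\rangle-\int gy+\int|y|$ over $Z(O)$. It is characterized by $g-SY(g)\in\operatorname{Sign}Y(g)$ on $O$. Since $Y(-g)=-Y(g)$, each of the following properties has a mirror image.

**Lemma 3.**

*(i) The map $Y$ preserves order, and $\|Y(g)-Y(\tilde g)\|\le c_2^{-1}\|g-\tilde g\|_\infty$. It is Lipschitz in $\varepsilon$, uniformly for bounded $g$.*

*(ii) If $g\ge-1$, then $Y(g)\ge0$ and $g-SY(g)\ge\min(g,1)$ on $O$.*

*(iii) If $g(t)\ge-1$ is Lipschitz and nondecreasing in $t$, then $y=Y(g)$ satisfies $g-Sy\in\operatorname{Sign}\dot y$ on $O$.*

*Proof.* (i) If $g\le\tilde g$ and $v=Y(g)-Y(\tilde g)$, then $Sv\le0$ on $\{v>0\}$, and (11) applies. For arbitrary data, testing the difference of the two inclusions with $v$ gives the estimate. A change of $\varepsilon$ can be moved into the datum, as in Theorem 1.

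(ii) This is an inequality of the Lewy–Stampacchia type. Put $b=\min(g,1)$, and let $y$ be the minimizer obtained when $|y|$ is replaced by $\max(y,by)$. Then $g-Sy\in[b,1]$, with the value $1$ where $y>0$ and the value $b$ where $y<0$. Thus $Sy\ge0$ on $\{y<0\}$, and (11) gives $y\ge0$. Hence $y=Y(g)$.

(iii) The function $y$ is Lipschitz in time, nonnegative and nondecreasing. On $\{y(t)=0\}$ it vanishes at all earlier times, so $\dot y(t)=0$ there. Elsewhere $g-Sy=1$ and $\dot y\ge0$. ■

**Lemma 4.** *Let $O_+,O_-\Subset\Sigma$ be finite unions of open intervals with disjoint closures, and let $\Lambda_\pm\in C_c^\infty(O_\pm)$ take values in $[0,1]$. There are $\delta\in(0,1/4]$ and $0\le\theta_\pm\in C_c^\infty(O_\pm)$, independent of the hole, such that*

$$1+S\theta_\pm\ge\Lambda_\pm+\delta\ \text{ on }\Sigma,\qquad |Sv|\le\tfrac14\ \text{ on }\Gamma_2\setminus O_\pm\ \text{ if }|v|\le\theta_\pm. \tag{13}$$

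*If, for all $t$,*

$$-\Lambda_--\delta\le g(t)\le\Lambda_++\delta\ \text{ on }\Gamma_2,\qquad \|g(t)\|_{C^1}\le N, \tag{14}$$

*then, for every partition, the solution of (7) satisfies*

$$-\theta_-\le z^k\le\theta_+,\qquad |\sigma_{22}(E_\varepsilon z^k)|\le N+2c_1 .$$

*Proof.* Take $\Theta_\pm\in C_c^\infty(O_\pm)$ with values in $[0,1]$ and equal to one on $\operatorname{supp}\Lambda_\pm$. Where $\Theta_\pm=1$,

$$S\Theta_\pm\ge\alpha/(\pi|\Sigma|)-c_1|\Sigma|\ge|\Sigma|.$$

Also, $S\Theta_\pm$ is bounded independently of the hole. For small $\tau\le1/4$, the choice $\theta_\pm=\tau\Theta_\pm$, $\delta=\tau|\Sigma|$ therefore satisfies (13), by (12).

Assume $-\theta_-\le z^{k-1}\le\theta_+$, and first solve the $k$-th step in $Z(\Sigma)$, imposing the inclusion only on $\Sigma$. Call the result $z$. Where $z>\theta_+$ the traction equals one, so $S(z-\theta_+)\le0$ there. By (11), $z\le\theta_+$. Similarly, $z\ge-\theta_-$. Away from the supports of $\theta_\pm$ the traction is continuous, and outside $O_+\cup O_-$ its modulus is at most $\delta+1/2$. Thus the inclusion holds on all of $\Gamma_2$, and $z=z^k$.

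To bound the derivative we use the translation argument familiar from obstacle problems (Silvestre, 2007). Since $\|z^k\|_1\le1$, we have $\alpha|D|z^k=q^k-\lambda^k$, where $\lambda^k$ is the traction in (7) and $|(q^k)'|\le N+c_1$. Let a subscript $r$ denote translation by a small number $r$, and put

$$w(s)=|r|(N+c_1)\alpha^{-1}\sqrt{(1-s^2)^+}.$$

Then $\alpha|D|w=|r|(N+c_1)$ on $\Gamma_2$.

Suppose that $z_r^{k-1}-z^{k-1}\le w$, and set $v=z_r^k-z^k-w$. Then $v^+\in Z(\Sigma)$. On $\{v>0\}$ we have $z_r^k-z_r^{k-1}>z^k-z^{k-1}$, so $\lambda_r^k\ge\lambda^k$ and $|D|v\le0$. Testing with $v^+$ gives $v\le0$. By induction, $|(z^k)'|\le(N+c_1)/\alpha$. The stress bound follows from (5) and $\beta<\alpha$. ■

We now describe the loads used below. Let $X\subset\Omega$ be a compact set of centres. Choose the cutoff $\eta$ of Lemma 2 so that it vanishes near $X$, and take $\eta_X\in C_c^\infty(\Omega)$ equal to one near $X$. Given $\ell(t)\in C^\infty(\bar\Gamma_2)$, $P(t)\ge0$ and $e(t)\in\mathcal S_2$, put

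$$U=\frac{\eta x_2}{G}\Big(\ell(t,x_1),\,-\frac{\kappa-1}{\kappa+1}P(t)\Big)+\eta_X\,e(t)x,\qquad f=\mathcal LU,\qquad p=0. \tag{15}$$

Here $\ell$ is extended to $\mathbb R$ by a fixed continuous linear extension operator for $C^\infty$ functions. The force vanishes near $X$. For $x_0\in X$,

$$g_\varepsilon(t)=\ell(t)+h_\varepsilon[e(t)],\qquad \sigma_{22}(U)=-P(t)\ \text{ on }\Gamma_2 .$$

Every load will start with a *pressure stage*. In it $\ell=0$, $e(t)=0$, and $P$ rises from zero to $N+2c_1+2$, where it then stays. If $g_\varepsilon$ satisfies (14) and $|H_\varepsilon(e(t)x)|\le1$, Lemma 4 gives $\sigma_N\le-1$ at all later nodes. During the pressure stage $\sigma_N=-P(t)\le0$. Such a load therefore closes the contact in $\Omega_\varepsilon$.

**3.4. Realization of a prescribed function.**

**Theorem 2.** *Assume (A1)–(A3), and let $x_0\in\Omega$ and $L>0$. There is $\varepsilon_0>0$ with the following property. To every $L$-Lipschitz function $F:[0,\infty)\to\mathbb R$ with $F(0)=0$ one can assign a load with $p=0$ that closes the contact in $\Omega_\varepsilon$ for $0\le\varepsilon\le\varepsilon_0$. Its body force vanishes near $x_0$ and is Lipschitz in time with values in each $C^k(\bar\Omega)^2$. Moreover:*

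*(i) For $0\le\varepsilon\le\varepsilon_0$ and $t\ge\mathcal T/2$,*

$$J(\varepsilon,t)=J(0,t)+F(\varepsilon). \tag{16}$$

*(ii) For $t\ge\mathcal T/4$, the load and the closed solution in $\Omega$ do not depend on $F$.*

*(iii) For each partition having $\mathcal T/4$ as a node, there is $\varepsilon_*>0$ such that the solution of (3) in $\Omega_\varepsilon$, $\varepsilon\le\varepsilon_*$, does not depend on $F$ at the nodes $t_k\ge\mathcal T/4$.*

*There is also a force in $C^\infty(\bar\Omega\times\bar I)^2$, vanishing near $x_0$ and closing the contact, for which (16) holds with a remainder $o(\varepsilon)$.*

*Proof. Step 1. Two intervals.* Write $h[e]=h[e,x_0]$. By Lemma 1 there are $e^1\in\mathcal S_2$ and $x_+\in\Sigma$ with $h[e^1](x_+)=1$. Choose $e^2\ne0$ with $h[e^2](x_+)=0$. By Lemma 1 again, after rescaling $e^2$ we have $h[e^2](x_-)=-2$ at some $x_-\in\Sigma$. Put $d=|x_+-x_-|/3$, and let $c_3$ be the constant in (12) for this $d$.

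Take an open interval $O_-\Subset\Sigma$ around $x_-$, shorter than $d$, with $h[e^2]<-1$ on its closure. Take $\Lambda_-\in C_c^\infty(O_-)$ with values in $[0,1]$ and equal to one near $x_-$. Fix a nonzero smooth $\chi\ge0$, supported in $\{\Lambda_-=1\}$, such that $|S_\varepsilon\chi|\le1$ for all small $\varepsilon$. Set

$$\gamma=\min(\|\chi\|_1,\ c_2/c_3).$$

Let $e=e^2+\gamma'e^1$ with $\gamma'\in(0,\gamma)$ small. There is then an open interval $O_+\Subset\Sigma$ around $x_+$, shorter than $d$, such that

$$0<h[e]<\gamma\ \text{ on }\bar O_+,\qquad h[e]<-1\ \text{ on }\bar O_-. \tag{17}$$

Choose $\Lambda_+$ on $O_+$ in the same way as $\Lambda_-$, and put $\Lambda=\Lambda_+-\Lambda_-$. Let $\delta,\theta_\pm$ come from Lemma 4, and let $Y_\pm$ be the maps $Y$ for $O_\pm$. Finally, fix a nonzero smooth $\varphi\ge0$, supported in $\{\Lambda_+=1\}$, with $\|S_0\varphi\|_{C^1}\le\delta/4$.

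*Step 2. The slip to be recorded.* Put $\ell^*=\Lambda+S_0\varphi-\delta/2$ and

$$\mathcal J(\varepsilon,\zeta)=\int\psi_\varepsilon\,\big(\zeta\varphi+Y_-(\ell^*-\zeta S_\varepsilon\varphi)\big),\qquad\zeta\in\mathbb R .$$

By Lemma 3, $\mathcal J$ is Lipschitz on bounded sets. By (10), the argument of $Y_-$ increases with $\zeta$ on $O_-$. Hence $\mathcal J$ increases in $\zeta$ with slope at least $c_0\|\varphi\|_1$. The equation

$$\mathcal J(\varepsilon,\zeta(\varepsilon))=\mathcal J(0,1)+F(\varepsilon) \tag{18}$$

therefore defines a function $\zeta$ with $\zeta(0)=1$. It is bounded and Lipschitz, uniformly over all $L$-Lipschitz $F$. Denote the common Lipschitz constant by $L'$.

*Step 3. The load.* Write $h_s=h_s[e]$ and define

$$\ell^s=\Lambda+\zeta(s)S_s\varphi-Mh_s,\qquad 0\le s\le\varepsilon_0 .$$

The middle term is Lipschitz in $s$, uniformly in $F$, while $\partial_sh_s\to h[e]$ uniformly as $s\to0$. By (17), we can choose first $M$ large and then $\varepsilon_0$ small, independently of $F$, so that for $0\le s<s'\le\varepsilon_0$

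$$s'-s\le\ell^s-\ell^{s'}\le\gamma M(s'-s)\ \text{ on }O_+,\qquad \ell^s-\ell^{s'}\le-M(s'-s)\ \text{ on }O_-. \tag{19}$$

Decrease $\varepsilon_0$ so that $\zeta>0$, and so that both $\zeta(s)S_s\varphi-S_0\varphi$ and $MH_s(ex)$ have $C^1$ norm at most $\delta/12$.

The load is (15) with $X=\{x_0\}$ and has six stages. Stage 1 is the pressure stage. In the other stages the pair $(\ell(t),e(t))$ moves as follows.

| Stage | Motion of $(\ell(t),e(t))$ |
|---|---|
| 2 | linearly from $(0,0)$ to $(\ell^{\varepsilon_0}-\Lambda,\,Me)$ |
| 3 | linearly to $(\ell^{\varepsilon_0}+\Lambda_-,\,Me)$ |
| 4 | linearly to $(\ell^{\varepsilon_0},\,Me)$ |
| 5 | along $(\ell^s,\,Me)$, with $s$ decreasing linearly from $\varepsilon_0$ to $0$ |
| 6 | linearly to $(\ell^*,\,0)$ |

Stage 5 ends at $\mathcal T/4$ and stage 6 at $\mathcal T/2$. Afterwards the load is constant.

At every time, $g=g_\varepsilon$ is within $\delta$, in the $C^1$ norm, of $r_+\Lambda_+-r_-\Lambda_-$ for some $r_\pm\in[0,1]$. Thus (14) holds with $N$ independent of $F$, and the load closes the contact.

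*Step 4. The solution.* Fix $\varepsilon\in[0,\varepsilon_0]$, and let $t_\varepsilon$ be the time in stage 5 at which $s=\varepsilon$. The load was chosen so that

$$g(t_\varepsilon)=\Lambda+\zeta(\varepsilon)S\varphi .$$

We claim that the solution of (6) is

$$z(t)=\begin{cases}Y_+(g(t)),&t\le t_\varepsilon,\\ \zeta(\varepsilon)\varphi+y(t),&t\ge t_\varepsilon,\end{cases}\qquad y(t)=Y_-\big(g(t)-\zeta(\varepsilon)S\varphi\big). \tag{20}$$

Both expressions equal $\zeta(\varepsilon)\varphi$ at $t_\varepsilon$, because $\Lambda\in\operatorname{Sign}\varphi$.

Since $Y_+(1+S\theta_+)=\theta_+$, Lemma 3 and (13) give $0\le Y_+(g)\le\theta_+$. By (10) and (13), the argument of $Y_-$ lies between $-\Lambda_--\delta$ and $\delta+1/4$ on $O_-$. Hence $-\theta_-\le y\le0$. Outside $O_+\cup O_-$ we therefore have $z=0$ and $|\lambda|\le\delta+1/2$, where $\lambda=g-Sz$. It remains to check the two intervals.

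Let $t\le t_\varepsilon$. In stages 1 and 2, $|g|\le\delta$ and $z=0$. Afterwards $g$ is nondecreasing on $O_+$, so Lemma 3(iii) gives the friction law there. On $O_-$ there is no slip, and we need $|\lambda|\le1$. The upper bound is $\lambda\le\delta+1/4$. In stage 3, (10) gives $\lambda\ge g\ge-\delta$. In stage 5, (12), (19) and Lemma 3(i) give

$$\lambda-\Lambda=\ell^s-\ell^\varepsilon-S\big(z(t)-z(t_\varepsilon)\big)\ge M(s-\varepsilon)\Big(1-\frac{c_3\gamma}{c_2}\Big)\ge0 .$$

In stage 4, $z$ is constant and $\lambda$ decreases to its value at the start of stage 5. Thus $\lambda\ge-1$ on $O_-$ throughout.

Let $t\ge t_\varepsilon$. In stage 5, $g$ decreases on $O_-$. In stage 6 it decreases on all of $\Gamma_2$, because its increment is $-\delta/2-Mh_\varepsilon$. The mirror image of Lemma 3(iii) gives the friction law on $O_-$. On $O_+$ the slip is constant, and

$$\lambda=\Lambda_++g(t)-g(t_\varepsilon)-Sy(t)\ge-2\delta-\tfrac14\ge-1 .$$

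For the upper bound in stage 5, put $r=M(\varepsilon-s)$. By (19), the argument of $Y_-$ is at most $\Lambda-r\le\Lambda-rS\chi$ on $O_-$. Hence $y\le Y_-(\Lambda-rS\chi)=-r\chi$. By (10) and (19),

$$\lambda\le\Lambda_++\gamma r-r\|\chi\|_1\le1\quad\text{on }O_+ .$$

In stage 6 both $g$ and $y$ decrease, so by (10) the traction on $O_+$ decreases as well. This proves (20).

For $t\ge\mathcal T/2$ we have $e(t)=0$ and $g=\ell^*$. Formula (9) becomes

$$J(\varepsilon,t)=-P\int_{\Gamma_2}\phi_N+\mathcal J(\varepsilon,\zeta(\varepsilon)),$$

and (18) gives (i). For $\varepsilon=0$ the switching time is $\mathcal T/4$, and $\ell^0=\Lambda+S_0\varphi$. This gives (ii).

*Step 5. The discrete solutions.* Let $t'$ be the node preceding $\mathcal T/4$, and take $\varepsilon$ so small that $t_\varepsilon\ge t'$. Up to $t'$, the slip (20) is nonnegative and nondecreasing, with $\lambda\in\operatorname{Sign}z$. Its nodal values therefore solve (7).

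Put $\bar g=g(\mathcal T/4)=\Lambda+S_0\varphi+Mh_\varepsilon$, and let $\bar z\in Z$ solve $\bar g-S\bar z\in\operatorname{Sign}\bar z$ on $\Gamma_2$. Neither function depends on $F$. By Lemma 4, applied to a single step, $\bar z=\bar z_++\bar z_-$ with $0\le\pm\bar z_\pm\le\theta_\pm$. As $\varepsilon\to0$ we have $\bar z\to\varphi$, so $S\bar z_-\to0$ uniformly on $O_+$.

If $t'$ belongs to stage 1 or 2, then $z(t')=0\le\bar z_+$. Otherwise, by (19), $\bar g-g(t')$ has a positive lower bound on $O_+$, independent of $F$ and $\varepsilon$. For small $\varepsilon$ it follows that

$$\bar z_+=Y_+(\bar g-S\bar z_-)\ge Y_+(g(t'))=z(t').$$

In both cases $\operatorname{Sign}\bar z\subset\operatorname{Sign}(\bar z-z(t'))$ pointwise. Hence $\bar z$ is the discrete slip at $\mathcal T/4$. The later data do not depend on $F$, which proves (iii).

*Step 6. Smooth loads.* The derivation of (20) used only that $\zeta$ is $L'$-Lipschitz with $\zeta(0)=1$. Replace $\zeta$ by its piecewise affine interpolant $\tilde\zeta$ at the points $s_k=\varepsilon_0\exp(-\sqrt k)$, $k\ge0$. Since $s_{k+1}/s_k\to1$, we have $\tilde\zeta(\varepsilon)-\zeta(\varepsilon)=o(\varepsilon)$. Thus (16) holds with a remainder $o(\varepsilon)$.

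Problem (6) is rate independent, so we may change the speed of loading. Traverse each linear stage, and each interval $[s_{k+1},s_k]$, with a fixed smooth monotone profile that is flat at both ends. Give the $k$-th interval a duration proportional to $(k+1)^{-2}$. On it, the time derivatives of order $m$ of $s$ and $\tilde\zeta(s)$ are $O(s_k(k+1)^{2m})$, which tends to zero. The resulting force is $C^\infty$. ■

**3.5. Nonexistence on a prescribed compact set.** The choice $F(\varepsilon)=\varepsilon\sin\log\varepsilon$ gives a smooth load for which (4) does not exist at one point. The failure can also occupy an arbitrarily large compact part of the body.

**Theorem 3.** *Assume (A1)–(A3), and let $X\subset\Omega$ be compact. There is a load with $p=0$ and $f\in C^\infty(\bar\Omega\times\bar I)^2$, vanishing near $X$, with the following properties. The closed solution in $\Omega$ is $C^\infty$ and does not slip. For every $x_0\in X$, the load closes the contact in $\Omega_\varepsilon$ for all small $\varepsilon\ge0$, and $TJ(x_0,t)$ exists for no $t\ge\mathcal T/2$.*

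*Proof. Step 1. The load.* By (17), continuity in the centre and compactness, $X$ is the union of compact sets $X_1,\dots,X_n$ with the following property. There are matrices $e_j$ and open intervals $O^j_\pm\Subset\Sigma$ such that

$$\pm h[e_j,x_0]>0\ \text{ on }\bar O^j_\pm\qquad\text{for all }x_0\in X_j. \tag{21}$$

After shrinking, all $2n$ intervals have disjoint closures. Take $\Lambda^j_\pm\in C_c^\infty(O^j_\pm)$ with values in $[0,1]$ and equal to one on a subinterval. Let $\delta$ come from Lemma 4 for $\Lambda_\pm=\sum_j\Lambda^j_\pm$. Choose smooth functions $\vartheta_j$ with disjoint supports, $|\vartheta_j|\le1$ and $\vartheta_j=\pm1$ on $O^j_\pm$.

Put $b_k=\exp(-k^2)$. The load is (15), and the pressure stage is followed by $n$ runs. Run $j$ has three parts.

(a) The matrix $e(t)$ is moved to $M_je_j$, where $M_j>0$ is chosen in Step 3.

(b) The function $r_+\Lambda^j_+-r_-\Lambda^j_-$ is added to $\ell$, with $r_\pm$ rising from $0$ to $1$ in infinitely many steps. Step $k\ge1$ raises $r_+$ to $1-b_k$ if $k$ is odd, and raises $r_-$ to $1-b_k$ if $k$ is even.

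(c) The function $\delta\vartheta_j/2$ is gradually subtracted from $\ell$.

Finally $e(t)$ returns to zero, and the load is constant from $\mathcal T/2$ on. All motions use a smooth monotone profile with flat ends, and step $k$ has a duration proportional to $k^{-2}$. Hence the force is $C^\infty$. Condition (14) holds for small $\varepsilon$, so the load closes the contact. For $\varepsilon=0$ we have $|g|\le1$, so $z=0$ and the closed solution is $U$.

*Step 2. The slip along a sequence of areas.* Fix $x_0\in X$ and let $\varepsilon=\varepsilon_k=\sqrt{b_{k-1}b_k}$, with $k$ large. Then $b_k=o(\varepsilon)$ and $\varepsilon=o(b_{k-1})$.

Modify every run so that steps $k$ and $k+1$ raise their parameters all the way to one, and the later steps do nothing. The difference of the two data has total variation $O(b_k)$. By (8), the slip changes by $o(\varepsilon)$. It is therefore enough to solve the modified problem.

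Suppose inductively that the slip $z^{<j}$ produced before run $j$ has norm $O(\varepsilon)$ and is supported in fixed compact subsets of the earlier intervals. Suppose also that $|\lambda|\le1-\delta/2+O(\varepsilon)$ on those intervals. By (12),

$$q=h_\varepsilon[M_je_j]-Sz^{<j}=O(\varepsilon)\quad\text{uniformly on }O^j_\pm .$$

Before step $k$ we have $r_\pm\le1-b_{k-1}$, so nothing slips.

Let $k$ be odd, and let $Y_\pm$ refer to $O^j_\pm$. We claim that steps $k$ and $k+1$ produce, in this order, the slips

$$z_+=Y_+(\Lambda^j_++q),\qquad z_-=Y_-(-\Lambda^j_-+q-Sz_+). \tag{22}$$

During these steps the slips are given by the same formulas with $r_\pm\Lambda^j_\pm$ in place of $\Lambda^j_\pm$. On the interval being loaded, Lemma 3(iii) gives the friction law. Both slips have norm $O(\varepsilon)$, since $Y_\pm(\pm\Lambda^j_\pm)=0$. The barriers (13) for the pair $O^j_\pm$ confine them to fixed compact subsets. By (12), each of them changes the traction outside its own interval by $O(\varepsilon)$.

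In step $k$, the interval $O^j_-$ has a margin $b_{k-1}$ to the friction bound and stays stuck. In step $k+1$, the traction on $O^j_+$ decreases, by (10). It is at least $-O(\varepsilon)$ by Lemma 3(ii), so $O^j_+$ stays stuck. The earlier intervals stay stuck as well, and elsewhere $|\lambda|\le\delta/2+O(\varepsilon)$. This proves (22).

After these steps, Lemma 3(ii) gives $-O(\varepsilon)\le\pm\lambda\le1$ on $O^j_\pm$. Part (c) therefore causes no slip and leaves $|\lambda|\le1-\delta/2$ on both intervals. This completes the induction. The final return of $e(t)$ to zero changes the traction by $O(\varepsilon)$ and causes no slip. For even $k$ the argument is the same, with the two intervals loaded in the opposite order.

*Step 3. Two different limits.* Let $\Pi_\pm(\bar q)$ minimize $\frac12\langle S_0v,v\rangle-\int\bar qv$ over the cone

$$\{v\in Z(O^j_\pm):\ \pm v\ge0,\ \ v=0\text{ where }\Lambda^j_\pm<1\}.$$

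The function $Y_\pm(\pm\Lambda^j_\pm+q)/\varepsilon$ minimizes

$$\tfrac12\langle Sv,v\rangle-\int\frac q\varepsilon\,v+\frac1\varepsilon\int\big(|v|\mp\Lambda^j_\pm v\big).$$

The last term is nonnegative and vanishes exactly on the cone. Suppose that $q/\varepsilon\to\bar q$ uniformly. The minimizers are then bounded, their weak limit points lie in the cone, and lower semicontinuity identifies every such point with $\Pi_\pm(\bar q)$. Thus they converge to $\Pi_\pm(\bar q)$ weakly in $Z$ and strongly in $L^1$. In particular, the maps $\Pi_\pm$ preserve order.

By induction on $j$, the slips of run $j$ divided by $\varepsilon_k$ converge along odd and along even $k$. The respective limits are

$$v_+=\Pi_+(q_j),\qquad v_-=\Pi_-(q_j-S_0v_+),$$

$$\tilde v_-=\Pi_-(\tilde q_j),\qquad \tilde v_+=\Pi_+(\tilde q_j-S_0\tilde v_-).$$

Here $q_j=M_jh[e_j,x_0]-S_0v^{<j}$, where $v^{<j}$ is the sum of the odd limits from earlier runs. The function $\tilde q_j$ is formed in the same way from the even limits.

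If $v^{<j}\ge\tilde v^{<j}$, then (10) gives $q_j\ge\tilde q_j$ on $O^j_\pm$. It also gives $-S_0v_+\ge0$ on $O^j_-$ and $-S_0\tilde v_-\le0$ on $O^j_+$. Hence $v_\pm\ge\tilde v_\pm$. By induction, the total limits satisfy $v\ge\tilde v$.

The earlier limits are bounded in terms of $M_1,\dots,M_{j-1}$, uniformly for $x_0\in X$. By (21), we can choose $M_j$ so large that $q_j>0$ on $O^j_+$ and $\tilde q_j<0$ on $O^j_-$ for all $x_0\in X_j$. For such a centre, $v_+\ne0$ and $\tilde v_-\ne0$ in run $j$. If $v_+=\tilde v_+$, minimality along the ray through $v_+$ and (10) would give

$$\int q_jv_+=\langle S_0v_+,v_+\rangle=\int(\tilde q_j-S_0\tilde v_-)v_+\le\int q_jv_+-\|\tilde v_-\|_1\|v_+\|_1,$$

which is impossible. Thus $v\ne\tilde v$ for every $x_0\in X$.

For $t\ge\mathcal T/2$, formula (9) gives $J(\varepsilon,t)-J(0,t)=\int\psi_\varepsilon z$. The limits of the quotient (4) along odd and even $k$ differ by $\int\psi_0(v-\tilde v)>0$. ■

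**3.6. Necessary optimality condition.**

**Corollary 1.** *Assume (A1)–(A3), and let $x_0\in\Omega$ and $t\ge\mathcal T/2$.*

*(i) For every $L>0$ there is a family of loads closing the contact for which $TJ(x_0,t)$ exists and takes every value in $[-L,L]$. These loads, and their closed solutions in $\Omega$, coincide on $[\mathcal T/4,\mathcal T]$. On any partition containing $\mathcal T/4$, their discrete solutions at the later nodes coincide for all sufficiently small holes.*

*(ii) There is $\varepsilon_0>0$ such that every nonempty closed set $E\subset[0,\varepsilon_0]$ is the set of minimizers of $J(\cdot,t)$ on $[0,\varepsilon_0]$ for some load closing the contact.*

*Proof.* Apply Theorem 2 with $F(\varepsilon)=c\varepsilon$, $|c|\le L$, and with $F(\varepsilon)=\operatorname{dist}(\varepsilon,E)-\operatorname{dist}(0,E)$, respectively. ■

By (i), no formula that uses only the load and the unperforated state on $[t,\mathcal T]$ can give the topological derivative in general. Nor can the derivative be obtained in general as the limit of derivatives of the implicit scheme. Hence Lemma 1 of Myśliński (2012) does not hold under its stated hypotheses. By Theorem 3, the derivative on which the optimality condition of that paper rests need not exist even for smooth loads.

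A weaker condition survives. Suppose that the hypotheses of Theorem 1 hold, that small holes at $x_0$ are admissible, and that $\Omega$ is optimal at time $t$. Then the lower limit of the quotient (4) is finite and nonnegative.

## 4. Conclusions

For closed contact under (A1)–(A3), with forces vanishing near the hole, the possible increments of the contact stress functional for small holes are exactly the Lipschitz functions of the area that vanish at zero. The order $\rho^2$ in the topological expansion is thus correct, but the existence of its coefficient does not follow from smoothness of the data.

The loads used here are specially constructed, and we make no claim about typical loads. We have not settled whether loads analytic in time always give a topological derivative. Contact zones with free edges and solutions with separation are also outside the present results.
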